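# One-Sided Free Energy Approximations for CSMA networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-based free energy approximations yield local estimates of the back-off rates in a CSMA network. We determine which Kikuchi and reweighted Bethe approximations are *one-sided*, meaning that they bound the normalizing constant from above for all nonnegative factors on their regions. We allow any finite interference model in which silencing a link preserves feasibility. This includes conflict graphs, SINR constraints and multiple channels.

A Kikuchi approximation with arbitrary regions is one-sided if and only if, for every $q\ge1$, its region complex has no $q$-dimensional homology on any set of links that can be served in $q+1$ time slots. A Bethe approximation with arbitrary regions and nonnegative weights is one-sided if and only if the forest inequality holds on every set that can be served in two slots.

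For conflict graphs we also study the back-off rate of an individual link. Its Bethe estimate is at most the exact rate for all achievable targets if and only if the link lies on no even hole. It is at least the exact rate for all achievable targets if and only if the link lies on no triangle and no odd hole.

## I. Introduction

In a carrier sense multiple access (CSMA) network each link controls its share of the medium through its back-off rate. The ideal CSMA model has a product form [2], and each achievable throughput vector is realized by a unique vector of back-off rates [3], [4]. Finding this vector is difficult in general, which has led to estimates based on free energy approximations.

Yun, Shin and Yi [5] derived a closed form estimate from the Bethe free energy, which is exact on trees. Van Houdt [1] introduced the size $k_{max}$ clique approximations and identified them as Kikuchi approximations. The largest of them is exact on chordal conflict graphs [1], [6], [7]. Regions that are not cliques were considered in [7], and SINR interference in [8]. The extensions suggested in [1] include SINR models and tree-based approximations.

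When an approximation is not exact, one would like to know the direction of its error. The Bethe approximation bounds the normalizing constant from below for binary log-supermodular models [12]. The standard way to obtain an upper bound is to use a junction tree or a convex combination of junction trees [10]. These upper bounds hold for every distribution, so their counting numbers take no account of the hard constraints that define a wireless network.

The objective of this paper is to determine exactly what the hard constraints permit. The contributions are as follows.

First, we characterize the one-sided Kikuchi approximations, for arbitrary regions and any finite interference model that is closed under silencing links (Theorem 2, Section V). The criterion is topological: a $q$-dimensional hole in the region complex must need at least $q+2$ time slots.

Second, for the same models we characterize the one-sided Bethe approximations with nonnegative weights (Theorem 3, Section VI). The inequalities that define the tree-reweighted bounds have to hold only on sets of links covered by two schedules.

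Finally, for conflict graphs we show that the parity of the induced cycles through a link decides whether its Bethe back-off rate always errs in the same direction (Theorem 4, Section VII). The lower bound extends to the size $k_{max}$ clique approximation at links whose neighborhood is a disjoint union of cliques of size less than $k_{max}$.

The model and the approximations are described in Sections II and III, and the analytic tool in Section IV. Section VIII concludes.

We close this section with the work nearest to our proofs. Theorem 1 adapts an argument of [15], where second derivatives are summed at an extremum to compare entropy with face dimension in the perfect matching polytope. We use the linear perturbations familiar from network information theory [16]. Chain complexes of local functions appear in Peltre's treatment of belief propagation [17], and entropy inequalities that depend on a support condition appear in [18]. Loh and Wibisono [11] characterize concavity of the unconstrained reweighted Bethe entropy by inequalities similar to ours. For bipartite perfect matchings, sharp upper bounds of Bethe type are due to Anari and Rezaei [13] and to Dong and Jain [14]. Theorem 4 combines Shearer's argument for submodular functions [20] with the classical exchange of alternating components, whose parity is exploited for matchings in [22].

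## II. System model

Let $V=\{1,\dots,n\}$ be the set of links. Each link has a finite set of modes, where mode $0$ means idle and the other modes mean active. The interference model is a set $\Omega$ of feasible states $x=(x_1,\dots,x_n)$. Throughout we assume:

1. If $x\in\Omega$ and some coordinates of $x$ are set to $0$, the resulting state is in $\Omega$.
2. Every link is active in some state of $\Omega$.

The set of active links of a feasible state is called a *schedule*. For $U\subseteq V$, let $\kappa(U)$ be the least number of schedules that cover $U$. This is the number of time slots needed to serve each link of $U$ once.

In the *conflict graph model* the modes are $0$ and $1$, and the schedules are the independent sets of a graph $G=(V,E)$. With back-off rates $\nu_i>0$ the stationary distribution is
$$p_\nu(x)=\frac1Z\prod_i\nu_i^{x_i},\qquad x\in\Omega .$$
The throughput of link $i$ is $\phi_i=p_\nu(x_i=1)$. The set $\Gamma$ of achievable throughput vectors is the interior of the convex hull of $\Omega$. We write $\nu(\phi)$ for the unique rates that achieve $\phi\in\Gamma$ [3], [4], and put $\phi(R)=\sum_{i\in R}\phi_i$. A *hole* is an induced cycle of length at least four.

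## III. Free energy and region-based approximations

A region-based approximation [9] consists of a family $\mathcal R$ of nonempty sets of links that covers $V$, together with real counting numbers $c_R$. The constraints defining $\Omega$ need not lie inside the regions. Given nonnegative factors $f_R(x_R)$, let
$$Z=\sum_{x\in\Omega}\prod_{R\in\mathcal R}f_R(x_R),$$
which we assume to be positive. The ideal CSMA model is the case where the factors multiply to $\prod_i\nu_i^{x_i}$.

A belief $b_R$ is a distribution on the projection of $\Omega$ to $R$. A family of beliefs is *consistent* if any two have the same marginal on the intersection of their regions. With $H$ the Shannon entropy, define
$$H_c(b)=\sum_Rc_RH(b_R),\qquad \ln Z_c=\max_{b\text{ consistent}}\Big(H_c(b)+\sum_R\mathbb E_{b_R}\ln f_R\Big).$$
The approximation is **one-sided** if $Z\le Z_c$ for all such factors. A sufficient condition is
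$$H(p)\le\sum_Rc_RH(p_R)\quad\text{for every distribution }p\text{ on }\Omega. \tag{1}$$
Indeed, for $p\propto\prod_Rf_R$ we have $\ln Z=H(p)+\sum_R\mathbb E_p\ln f_R$, and the marginals $p_R$ are consistent beliefs.

To see what (1) says about back-off rates, suppose that the regions are cliques of a conflict graph and that $\sum_{R\ni i}c_R=1$ for all $i$. Then $H_c$ is a function of $\phi$, and the estimate of [1] is
$$\hat\nu_i(\phi)=e^{-\partial H_c/\partial\phi_i}=\phi_i\prod_{R\ni i}(1-\phi(R))^{-c_R}. \tag{2}$$
The gradient of $H(p_{\nu(\phi)})$ is $-\ln\nu(\phi)$, and both entropies tend to zero at the origin. Hence
$$H_c(\phi)-H(p_{\nu(\phi)})=\int_0^1\sum_i\phi_i\ln\frac{\nu_i(t\phi)}{\hat\nu_i(t\phi)}\,dt .$$
So (1) implies that the rates are underestimated on average along every ray.

## IV. A dimension criterion

In this section we reduce (1) to linear algebra. For $A\subseteq\Omega$, let $F_R(A)$ be the space of real functions on $A$ that depend only on $x_R$.

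**Theorem 1.** *Suppose that for every $A\subseteq\Omega$ with $|A|\ge2$ there is a space $L$ of functions on $A$ such that $\dim L\ge2$, $L$ contains the constants, $L\supseteq F_R(A)$ whenever $c_R<0$, and*
$$\sum_Rc_R\big(\dim(L\cap F_R(A))-1\big)\ge\dim L-1. \tag{3}$$
*Then (1) holds.*

*Proof.* Fix $\epsilon\in(0,1)$. Let $p$ minimize the continuous function
$$\Phi(p)=\sum_Rc_RH(p_R)-(1-\epsilon)H(p),$$
and let $A$ be its support. Suppose that $|A|\ge2$. Let $g_1,\dots,g_d$ be an orthonormal basis, in $L^2(p)$, of the mean zero part $L_0$ of $L$. Here $d=\dim L-1\ge1$.

For small $|t|$, $p(1+tg_a)$ is a distribution whose marginal on $R$ is $p_R(1+t\,\mathbb E[g_a|x_R])$. At $t=0$, the second derivatives of the entropies of this distribution and of its marginal are $-1$ and $-\|\mathbb E[g_a|x_R]\|^2$.

The sum $\sum_a\|\mathbb E[g_a|x_R]\|^2$ is the trace of the product of the orthogonal projections onto $L_0$ and onto the mean zero part of $F_R(A)$. It is therefore at least $\dim(L\cap F_R(A))-1$, with equality if $F_R(A)\subseteq L$. By (3), the $d$ second derivatives of $\Phi$ sum to at most $-d+(1-\epsilon)d<0$. This is impossible at a minimum.

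Hence $p$ is a point mass and $\min\Phi=0$. Now let $\epsilon\to0$. ∎

## V. Kikuchi approximations

### A. General case

A Kikuchi approximation is specified by initial regions $M_1,\dots,M_s$ that cover $V$. For nonempty $T\subseteq\{1,\dots,s\}$ put $M_T=\bigcap_{t\in T}M_t$. The regions are the nonempty sets $M_T$, and their counting numbers are determined by $\sum_{R'\supseteq R}c_{R'}=1$. By inclusion–exclusion,
$$H_c(b)=\sum_{T\ne\emptyset}(-1)^{|T|-1}H(b_{M_T}),\qquad\text{where } H(b_\emptyset)=0. \tag{4}$$

The *region complex* $\mathcal C$ is the simplicial complex whose faces are the nonempty subsets of the initial regions. Let $\mathcal C[U]$ consist of the faces contained in $U$. We write $\mathsf H_q$ for simplicial homology with real coefficients.

**Theorem 2.** *For any model as in Section II and any Kikuchi approximation, the following are equivalent.*

*(a) The entropy inequality (1) holds.*

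*(b) The approximation is one-sided.*

*(c) $\mathsf H_q(\mathcal C[U])=0$ for all $q\ge1$ and all $U\subseteq V$ with $\kappa(U)\le q+1$.*

*Proof.* Section III shows that (a) implies (b). Appendix A shows that (c) implies (a), and Appendix B that (b) implies (c). ∎

When (c) fails, Appendix B gives a counterexample that shares time between disjoint schedules. Its factors take the values $0$ and $1$. Replacing $0$ by a small $\epsilon>0$ preserves the strict inequality $Z>Z_c$, because $H_c$ is continuous and maximizing beliefs give the penalized patterns vanishing weight. So strictly positive factors suffice in (b). For clique regions of a conflict graph, positive factors amount to a choice of back-off rates.

Every degree $q$ is needed in (c). Take the complete graph on $q+2$ links with one edge removed, and use all sets of $q+1$ links as initial regions. Then $\mathcal C$ is a $q$-sphere, $\kappa(V)=q+1$, and (c) fails in degree $q$ only. For $q=2$, equal time sharing between the three maximal schedules has entropy $\ln3$, while (4) gives $\ln(9/4)$.

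### B. Special cases

The *region graph* consists of the vertices and edges of $\mathcal C$. A hole in this graph induces a circle. A minimal non-face with $r\ge3$ links induces a sphere of dimension $r-2$. If neither occurs, $\mathcal C$ is the clique complex of a chordal graph. Its induced subcomplexes then have no homology in positive degree, as one sees by removing simplicial vertices. Theorem 2 therefore gives the following.

**Corollary 1.** *If $\kappa(V)\le2$, a Kikuchi approximation is one-sided if and only if $\mathcal C$ is the clique complex of a chordal graph.*

For instance, the approximation with 4-cycles as regions [7] is not one-sided on a rectangular grid with at least three rows and three columns. With stronger constraints, on the other hand, chordality on a small scale can be enough.

**Corollary 2.** *Let $k\ge2$ and suppose that every schedule has at most $k$ links. If $\mathcal C$ is the clique complex of a graph with no hole of length at most $2k$, the Kikuchi approximation is one-sided. The converse holds if, in addition, every set of at most $k$ links is a schedule.*

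*Proof.* We show by induction on $q\ge1$ that $\mathsf H_q(\mathcal C[U])\ne0$ implies $|U|>(q+1)k$. Stronger bounds of this kind are known [23]. For $q=1$ the claim holds because $U$ contains a hole.

Let $q\ge2$ and take $U$ minimal. By the Mayer–Vietoris sequence, the neighborhood in $U$ of each vertex has nonzero homology in degree $q-1$. It therefore has more than $qk$ vertices and contains a hole. Choose nonadjacent $u,v\in U$. Their common neighbors form a clique, since there is no hole of length four. A hole in the neighborhood of $v$ thus has at least $2k-1$ vertices that are not adjacent to $u$. This proves the claim, and (c) follows.

For the converse, a hole of length at most $2k$ can be served in two slots, and a minimal non-face with $r\ge3$ links in $r-1$ slots. ∎

## VI. Reweighted Bethe approximations

If condition (c) fails, a one-sided approximation can still be obtained by choosing other counting numbers. Let $\mathcal B$ be any family of sets of at least two links, with weights $\rho_R\ge0$. The *reweighted Bethe approximation* uses these sets and all singletons as regions, with
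$$c_R=\rho_R\quad(R\in\mathcal B),\qquad c_{\{i\}}=1-\sum_{R\in\mathcal B:\,i\in R}\rho_R .$$

**Theorem 3.** *For any model as in Section II and any reweighted Bethe approximation, the following are equivalent.*

*(a) The entropy inequality (1) holds.*

*(b) The approximation is one-sided.*

*(c) Every nonempty $U$ with $\kappa(U)\le2$ satisfies the forest inequality*
$$\sum_{R\in\mathcal B}\rho_R\,(|R\cap U|-1)_+\le|U|-1. \tag{5}$$

*Proof.* See Appendix C. ∎

For regions of size two, imposing (5) on all sets $U$ gives the forest polytope, and hence the tree-reweighted bounds of [10]. In a conflict graph, Theorem 3 requires (5) only on sets that induce a bipartite subgraph.

As an example, consider node-exclusive interference. The links are the edges of a simple graph and the schedules are its matchings. Let $\delta(v)$ be the set of links at node $v$, and put $\eta(t)=-(1-t)\ln(1-t)$.

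**Corollary 3.** *If every even cycle of the network has length at least $g\ge4$, then any distribution $p$ on matchings with throughputs $\phi$ satisfies*
$$H(p)\le-\sum_i\phi_i\ln\phi_i-\Big(1-\frac2g\Big)\sum_i\eta(\phi_i)+\Big(1-\frac1g\Big)\sum_v\eta\big(\phi(\delta(v))\big).$$

*Proof.* Give each set $\delta(v)$ with at least two links the weight $\rho=1-1/g$. The right-hand side is then $H_c(\phi)$. A set $U$ with $\kappa(U)\le2$ consists of disjoint paths and even cycles. The left side of (5) is $\rho$ times its number of nodes of degree two. This number is at most $|U|-1$ if $U$ has no cycle. Otherwise $|U|\ge g$, and so $\rho|U|\le|U|-1$. ∎

If an even cycle of length $g$ exists, (5) shows that no larger uniform weight is one-sided. For bipartite perfect matchings and $g=4$, Corollary 3 recovers the fractional belief propagation bound of [13].

## VII. The back-off rate of a single link

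We now return to conflict graphs and compare the estimated and exact rates link by link. Fix a link $i$. Assign weights $\rho_Q\ge0$ to the cliques $Q\ni i$ of size at least two, such that $\sum_{Q\ni j}\rho_Q\le1$ for each neighbor $j$ of $i$. Formula (2) then reads
$$\hat\nu_i=\frac{\phi_i}{1-\phi_i}\prod_Q\left(\frac{1-\phi_i}{1-\phi(Q)}\right)^{\rho_Q}. \tag{6}$$

Let $\nu_i^{(k)}$ denote the size $k$ clique estimate of [1]. It is (2) for the Kikuchi approximation whose faces are the cliques with at most $k$ links. The Bethe estimate $\nu_i^{(2)}$ always has the form (6). So does $\nu_i^{(k)}$ if the neighborhood of $i$ induces a disjoint union of cliques of size less than $k$.

**Theorem 4.** *Let $i$ be a link of an arbitrary conflict graph.*

1. *If $i$ lies on no even hole, every estimate (6) satisfies $\hat\nu_i(\phi)\le\nu_i(\phi)$ for all $\phi\in\Gamma$.*
2. *If $i$ lies on no triangle and no odd hole, then $\nu_i^{(2)}(\phi)\ge\nu_i(\phi)$ for all $\phi\in\Gamma$.*
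3. *If $i$ lies on an even hole, then for each $k\ge2$ some $\phi\in\Gamma$ has $\nu^{(k)}_i(\phi)>\nu_i(\phi)$. If $i$ lies on a triangle or an odd hole, some $\phi\in\Gamma$ has $\nu_i^{(2)}(\phi)<\nu_i(\phi)$.*

*Proof.* See Appendix D. ∎

Part 1 does not extend to $\nu_i^{(k)}$ for arbitrary neighborhoods. The center of a wheel with four spokes lies on no hole. Yet at the throughputs produced by unit rates its size 3 estimate is $(5/3)^4/7>1$.

## VIII. Conclusions

We characterized the one-sided Kikuchi approximations and the one-sided Bethe approximations with nonnegative weights, for all finite interference models that are closed under silencing links. In both cases the interference model enters only through the number of slots needed to serve a set of links. For conflict graphs we also determined when the Bethe back-off rate of a link errs in one direction only.

These results concern the sign of the error and do not bound the error in the achieved throughputs. We also do not claim that $Z_c$ can be computed efficiently, as the entropies involved need not be concave.

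Two extensions remain open. The first is a link-by-link criterion for $k_{max}\ge3$ when the cliques through a link overlap in other links. The second is a common generalization of Theorems 2 and 3 to weighted Kikuchi approximations.

## Appendix A. Proof of Theorem 2: (c) implies (a)

**Step 1: unions and intersections.** We need a standard consequence of the Mayer–Vietoris sequence. Let $a\ge0$, and let $\mathcal N_1,\dots,\mathcal N_r$ be subcomplexes of a simplex. Suppose that for each $j\ge1$ the union of any $j$ of them has $\mathsf H_q=0$ for all $q\ge j+a$. Then their intersection has $\mathsf H_q=0$ for all $q\ge1+a$.

We use induction on $r$, for all $a$ at once. The case $r=1$ is trivial. Put $\mathcal N'=\bigcap_{l<r}\mathcal N_l$ and consider the exact sequence
$$\mathsf H_{q+1}(\mathcal N'\cup\mathcal N_r)\to\mathsf H_q(\mathcal N'\cap\mathcal N_r)\to\mathsf H_q(\mathcal N')\oplus\mathsf H_q(\mathcal N_r).$$
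For $q\ge1+a$ the right term vanishes by induction. So does the left term, because $\mathcal N'\cup\mathcal N_r=\bigcap_{l<r}(\mathcal N_l\cup\mathcal N_r)$ and these $r-1$ complexes satisfy the hypothesis with $a+1$ in place of $a$.

**Step 2: a complex of local functions.** For $A\subseteq\Omega$ define
$$C_q(A)=\bigoplus_{|T|=q+1}F_{M_T}(A),$$
where $F_\emptyset(A)$ consists of the constants. If $T'\subseteq T$ then $F_{M_T}(A)\subseteq F_{M_{T'}}(A)$. These inclusions, with the usual simplicial signs, make $C(A)$ a chain complex. We claim that
$$\mathsf H_q(C(A))=0\qquad\text{for all }q\ge1. \tag{7}$$

If $|A|=1$, then $C(A)$ is the chain complex of a simplex and (7) holds. Otherwise choose $x\in A$ and put $A'=A\setminus\{x\}$. Restriction of functions is a surjective chain map $C(A)\to C(A')$.

For $y\in A'$ let $D_y=\{i:x_i\ne y_i\}$. In the summand indexed by $T$, the kernel of the restriction is spanned by the indicator of $x$ if $M_T$ meets every $D_y$, and is zero otherwise. The kernel is thus the simplicial chain complex of
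$$\bigcap_{y\in A'}\mathcal N(D_y),\qquad\text{where }\ \mathcal N(U)=\{T:M_T\cap U\ne\emptyset\}.$$

The complex $\mathcal N(U)$ is the nerve of the cover of $\mathcal C[U]$ by the simplices on the sets $M_t\cap U$. The nerve theorem [19] states that a finite complex, covered by subcomplexes whose nonempty intersections are all contractible, is homotopy equivalent to the nerve of the cover. Hence $\mathcal N(U)$ has the same homology as $\mathcal C[U]$.

The union of $j$ of the complexes $\mathcal N(D_y)$ is $\mathcal N(U)$, where $U$ is the union of the corresponding sets $D_y$. Each link of $U$ is active in $x$ or in one of the $j$ states $y$, so $\kappa(U)\le j+1$. By (c), this union has no homology in degrees $q\ge j$. By Step 1 with $a=0$, the kernel has no homology in positive degrees. The long exact sequence and induction on $|A|$ now give (7).

**Step 3: the dimension criterion.** Let $|A|\ge2$ and $L=\sum_tF_{M_t}(A)$. This space contains every $F_R(A)$, and $\dim L\ge2$ because the regions cover $V$. Summation maps $C_0(A)$ onto $L$ and sends boundaries to zero. By (7) and the Euler–Poincaré formula,
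$$\dim L\le\dim\mathsf H_0(C(A))=\sum_{T\neq\emptyset}(-1)^{|T|-1}\dim F_{M_T}(A).$$
Subtracting $1=\sum_{T\ne\emptyset}(-1)^{|T|-1}$ gives (3), so Theorem 1 applies. ∎

## Appendix B. Proof of Theorem 2: (b) implies (c)

Suppose that (c) fails. Choose an inclusion-minimal set $U$ for which it fails in some degree, and let $m-1\ge1$ be the largest degree in which $\mathcal C[U]$ has nonzero homology. Then $\kappa(U)\le m$ and $|U|>m$. So $U$ can be partitioned into exactly $m$ nonempty schedules $B_1,\dots,B_m$.

Choose a state $x^j$ whose set of active links is $B_j$. Let $f_R$ be the indicator of $\{x^1_R,\dots,x^m_R\}$. Then $Z\ge m$, and we show that $Z_c<m$. Only beliefs supported on these patterns contribute to $Z_c$. Call such a consistent family *admissible*.

For a face $S$ put
$$h(S)=\sum_{S'\subseteq S}(-1)^{|S|-|S'|}H(b_{S'}).$$
Möbius inversion gives $H(b_R)=\sum_{\emptyset\ne S\subseteq R}h(S)$, and so (4) becomes
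$$H_c(b)=\sum_{S\in\mathcal C}h(S). \tag{8}$$
Under admissible beliefs the links outside $U$ are idle, so $h(S)=0$ unless $S\subseteq U$.

**Step 1: the case $m=2$.** By minimality $\mathcal C[U]$ is connected. Its Euler characteristic is $\chi=1-\dim\mathsf H_1(\mathcal C[U])\le0$.

An admissible belief on a region that meets $U$ is a mixture of two distinct patterns. By consistency and connectivity, the mixing distribution $\pi$ is the same for all these regions. Hence $h(S)=(-1)^{|S|-1}H(\pi)$ for $S\in\mathcal C[U]$, and (8) gives $H_c(b)=\chi H(\pi)\le0$. Thus $Z_c\le1<Z$.

From now on let $m\ge3$. Write $[m]=\{1,\dots,m\}$ and $B_J=\bigcup_{j\in J}B_j$. Minimality of $U$ gives
$$\mathsf H_q(\mathcal C[B_J])=0\qquad\text{for }J\subsetneq[m]\text{ and }q\ge\max(1,|J|-1). \tag{9}$$

**Step 2: each $\mathcal C[B_j]$ is connected.** Otherwise split $B_j$ into nonempty sets $B'$ and $B''$ with no edge of $\mathcal C$ between them. Then $\mathcal C[U]$ is the union of $\mathcal C[U\setminus B']$ and $\mathcal C[U\setminus B'']$, and their intersection is $\mathcal C[U\setminus B_j]$. The two parts have $\mathsf H_{m-1}=0$ by minimality. The intersection has $\mathsf H_{m-2}=0$ by (9). Mayer–Vietoris gives $\mathsf H_{m-1}(\mathcal C[U])=0$, a contradiction.

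**Step 3: some face meets every $B_j$.** The *type* of a face $S\subseteq U$ is $\tau(S)=\{j:S\cap B_j\ne\emptyset\}$. For nonempty $J$, let $\mathcal W_J$ consist of the faces whose type is a proper subset of $J$. Let $P_J$ be the relative chain complex of the pair $(\mathcal C[B_J],\mathcal W_J)$. It is spanned by the faces of type $J$, so it is zero below degree $|J|-1$. Ordering the types by size filters the chain complex of $\mathcal W_J$ with successive quotients $P_I$, for $\emptyset\ne I\subsetneq J$.

For $J\subsetneq[m]$ we claim that $P_J$ has homology only in degree $|J|-1$. By induction on $|J|$ and the filtration, $\mathcal W_J$ has no homology above degree $|J|-2$. For $q\ge|J|$, both outer terms of the exact sequence
$$\mathsf H_q(\mathcal C[B_J])\to\mathsf H_q(P_J)\to\mathsf H_{q-1}(\mathcal W_J)$$
then vanish, the first by (9). This proves the claim.

It follows that $\mathsf H_{m-1}(\mathcal W_{[m]})=0$, so $\mathcal W_{[m]}\ne\mathcal C[U]$. Hence there is a face $\sigma$ with exactly one link in each $B_j$.

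**Step 4: counting faces by type.** Define
$$e_J=\sum_{S\in\mathcal C[U]:\,\tau(S)=J}(-1)^{|S|-|J|},\qquad\beta=\dim\mathsf H_{m-1}(\mathcal C[U])\ge1.$$
We show that
$$e_J=1\quad(\emptyset\ne J\subsetneq[m]),\qquad e_{[m]}=1+\beta. \tag{10}$$

Put $\sigma_J=\sigma\cap B_J$, and let $P'_J$ be the quotient of $P_J$ by the span of $\sigma_J$. The chain complex of $\mathcal C[B_J]$ relative to the full simplex on $\sigma_J$ computes the reduced homology of $\mathcal C[B_J]$. It is filtered with successive quotients $P'_I$, for $\emptyset\ne I\subseteq J$. So if $P'_I$ has zero homology for all nonempty $I\subsetneq J$, then
$$\mathsf H_q(P'_J)\cong\tilde{\mathsf H}_q(\mathcal C[B_J])\qquad\text{for all }q.$$

The left side vanishes for $q<|J|-1$. If $J\ne[m]$, the right side vanishes for $q\ge|J|-1$, by (9) and Step 2. By induction, $P'_J$ has zero homology for every $J\ne[m]$. For $J=[m]$, the same isomorphism and the choice of $m$ show that $P'_{[m]}$ has homology only in degree $m-1$, of dimension $\beta$. The Euler characteristic of $P'_J$ is $(-1)^{|J|-1}(e_J-1)$, which gives (10).

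**Step 5: the entropy.** Let $b$ be admissible. Two links of $B_j$ that share a region are active with the same probability. By Step 2, all links of $B_j$ are active with a common probability $\pi_j$. A region containing $\sigma$ shows that $\sum_j\pi_j=1$. So $b$ consists of the marginals of the distribution that gives mass $\pi_j$ to $x^j$.

Consequently $H(b_S)=g(\tau(S))$ for faces $S\subseteq U$, where
$$g(J)=-\sum_{j\in J}\pi_j\ln\pi_j+\eta(\pi(J)),\qquad \eta(t)=-(1-t)\ln(1-t).$$
Put $\gamma(J)=\sum_{I\subseteq J}(-1)^{|J|-|I|}g(I)$. The sum of $(-1)^{|S'|}$ over the nonempty subsets $S'$ of a nonempty set is $-1$. Applying this within each $S\cap B_j$ gives
$$h(S)=(-1)^{|S|-|\tau(S)|}\gamma(\tau(S)).$$
By (8) and (10),
$$H_c(b)=\sum_{J\ne\emptyset}e_J\gamma(J)=H(\pi)+\beta\,\gamma([m]).$$

Finally, $\eta(t)=t-\sum_{r\ge2}t^r/(r(r-1))$ on $[0,1]$. The terms of $g$ that are additive in $J$ cancel in $\gamma([m])$, and inclusion–exclusion yields
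$$\gamma([m])=-\sum_{r\ge2}\frac{\Pr(r\text{ independent draws from }\pi\text{ show all }m\text{ values})}{r(r-1)}.$$
This is never positive, and it is negative for uniform $\pi$. For every other $\pi$ we have $H(\pi)<\ln m$. So $H_c(b)<\ln m$ on the compact set of admissible beliefs, and $Z_c<m\le Z$. ∎

## Appendix C. Proof of Theorem 3

Section III shows that (a) implies (b).

**(b) implies (c).** Let $U$ be a minimal nonempty set with $\kappa(U)\le2$ that violates (5). Then $|U|\ge2$. Moreover $U$ is connected through the regions, since the left side of (5) is additive over components.

Partition $U$ into two nonempty schedules and choose the factors as in Appendix B, so that $Z\ge2$. As in Step 1 there, admissible beliefs have a common mixing distribution $\pi$ on two points. Thus
$$H_c(b)=\Big(|U|-\sum_{R\in\mathcal B}\rho_R(|R\cap U|-1)_+\Big)H(\pi).$$
The coefficient is less than one, so $Z_c<2$.

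**(c) implies (a).** Fix $A\subseteq\Omega$ with $|A|\ge2$ and let $L=\sum_iF_{\{i\}}(A)$. Let $L_i$ be $F_{\{i\}}(A)$ modulo the constants, and put $d_i=\dim L_i$. Define the space of relations
$$N=\Big\{(g_i)\in\bigoplus_iL_i:\ \sum_ig_i\text{ is constant on }A\Big\},$$
and let $N_R$ consist of the relations with $g_i=0$ for $i\notin R$. Then
$$\dim L-1=\sum_id_i-\dim N,\qquad\dim(L\cap F_R(A))-1\ge\sum_{i\in R}d_i-\dim N_R.$$
Only singletons can have negative counting numbers. So Theorem 1 applies once we have the case $M=N$ of
$$\dim M\ge\sum_{R\in\mathcal B}\rho_R\dim(M\cap N_R)\qquad\text{for all subspaces }M\subseteq N. \tag{11}$$

We prove (11) by induction on $\dim M$. If $M\ne0$, choose $x,y\in A$ such that the map
$$\theta:M\to\mathbb R^D,\qquad\theta(g)=\big(g_i(x)-g_i(y)\big)_{i\in D},\qquad D=\{i:x_i\ne y_i\},$$
is nonzero. Let $W$ be its image, and let $W_R$ consist of the vectors of $W$ supported in $R$. Then $\theta(M\cap N_R)\subseteq W_R$. By the induction hypothesis for $\ker\theta$, it suffices to show that $\dim W\ge\sum_R\rho_R\dim W_R$.

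Every vector in $W$ has coordinate sum zero. So the images $v_i$ of the unit vectors in $\mathbb R^D/W$ are all nonzero. Choose a basis of this quotient among the $v_i$, and let $E_t$ be the span of its first $t$ members. The sets $U_t=\{i:v_i\in E_t\setminus E_{t-1}\}$ are nonempty and partition $D$. Hence
$$\dim W=\sum_t(|U_t|-1).$$
Vectors taken from distinct sets $U_t$ are linearly independent, so
$$\dim W_R=|R\cap D|-\operatorname{rank}\{v_i:i\in R\cap D\}\le\sum_t(|R\cap U_t|-1)_+ .$$
Each link of $D$ is active in $x$ or $y$, so $\kappa(U_t)\le2$. Summing (5) over the sets $U_t$ completes the proof. ∎

## Appendix D. Proof of Theorem 4

Let $N$ now denote the neighborhood of $i$. Fix $\phi\in\Gamma$ and the exact rates $\nu=\nu(\phi)$. Let $Y$ be the set of active links in $N$, conditioned on $x_i=0$. The product form gives
$$\nu_i=\frac{\phi_i}{(1-\phi_i)\Pr(Y=\emptyset)},\qquad\Pr(Y\cap Q=\emptyset)=\frac{1-\phi(Q)}{1-\phi_i} \tag{12}$$
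for every clique $Q\ni i$.

For $S\subseteq N$, let $w(S)$ be the sum of $\prod_{j\in I}\nu_j$ over the independent sets $I$ of $G-i$ with trace $I\cap N=S$. Then $\Pr(Y=S)$ is proportional to $w(S)$.

Two independent sets $I$ and $J$ can be exchanged on any components of $G[I\triangle J]$. This preserves independence, the product of their weights and the set $I\triangle J$.

**Part 1.** We first show that
$$w(S\cap S')\,w(S\cup S')\le w(S)\,w(S')\qquad\text{if }S\cup S'\text{ is independent}. \tag{13}$$
Let $I$ and $J$ have traces $S\cap S'$ and $S\cup S'$. All links of $N$ in $I\triangle J$ belong to $J$. If a component of $G[I\triangle J]$ contained two of them, take a shortest path between a closest such pair. This path is induced, has even length and has no interior link in $N$. Together with $i$ it would form an even hole.

So each component contains at most one link of $N$. Exchanging the components that meet $S\setminus S'$ produces a pair with traces $S$ and $S'$. Repeating the exchange recovers $(I,J)$, so the map is injective. This proves (13).

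Thus $u(S)=\ln(w(S)/w(\emptyset))$ is submodular on the subsets of any independent set. Adding weight to the cliques $\{i,j\}$ only increases (6), so we may assume that $\sum_{Q\ni j}\rho_Q=1$ for each $j\in N$.

Any submodular function $F$ on the subsets of a set $S\subseteq N$, with $F(\emptyset)=0$, then satisfies
$$\sum_Q\rho_Q\big(F(S)-F(S\setminus Q)\big)\le F(S). \tag{14}$$
To see this, order $S$ and add the elements of $S\cap Q$ to $S\setminus Q$ in increasing order. The increment at $j$ is at most $F(S_{\le j})-F(S_{<j})$. Summing with the weights $\rho_Q$ gives (14).

Put $\Lambda_Q=\ln\sum_{S\cap Q=\emptyset}w(S)/w(\emptyset)$. The Gibbs variational principle gives
$$\Lambda_\emptyset=H(Y)+\mathbb E\,u(Y),\qquad\Lambda_Q\ge H(Y\setminus Q)+\mathbb E\,u(Y\setminus Q).$$
Apply (14) to $S\mapsto H(Y\cap S)$ on $N$, and to $u$ on each value of $Y$. We obtain $\sum_Q\rho_Q(\Lambda_\emptyset-\Lambda_Q)\le\Lambda_\emptyset$, that is,
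$$\Pr(Y=\emptyset)\le\prod_Q\Pr(Y\cap Q=\emptyset)^{\rho_Q}.$$
By (12), this says that $\hat\nu_i\le\nu_i$.

**Part 2.** Here $N$ is independent. Let $I$ and $J$ have arbitrary traces $S$ and $S'$. A shortest path in $G[I\triangle J]$ from $S\setminus S'$ to $S'\setminus S$ would be induced, of odd length and without interior links in $N$. It would form an odd hole with $i$, so no such path exists.

Exchanging the components that meet $S'\setminus S$ therefore shows that
$$w(S)\,w(S')\le w(S\cup S')\,w(S\cap S').$$
The FKG inequality [21] states that decreasing events are positively correlated under such log-supermodular weights. Hence $\Pr(Y=\emptyset)\ge\prod_{j\in N}\Pr(j\notin Y)$, and (12) gives $\nu_i\le\nu_i^{(2)}$.

**Part 3.** Let $i$ lie on an induced cycle of length $\ell\ge3$. Give the links of this cycle rate $1$ and all other links rate $\epsilon>0$. The resulting throughput vector lies in $\Gamma$. As $\epsilon\to0$, $\nu_i^{(2)}$ tends to the Bethe estimate on the cycle alone. For $\ell\ge4$ so does every $\nu_i^{(k)}$, because the counting numbers of the regions containing a given link or edge sum to one.

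A path with $r$ vertices has $F_{r+2}$ independent sets, where $F_r$ is the $r$-th Fibonacci number. By (12) and Cassini's identity, the limiting estimate is
$$\frac{F_{\ell-1}F_{\ell+1}}{F_\ell^2}=1+\frac{(-1)^\ell}{F_\ell^2}.$$
The exact rate is $1$, so both claims follow by taking $\epsilon$ small. ∎
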